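# Honest Statistical Inference for the Mean Outcome under an Optimal Dynamic Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent subjects who pass through a fixed number of randomized treatment decisions. The parameter of interest is the mean outcome under the best rule that responds to a chosen summary of the covariate history. The confidence interval of van der Laan (2013) assumes that the fitted rule falls short of this optimum by $o_P(n^{-1/2})$. We remove that assumption. In a model with $\beta$-Hölder blip-functions, for any $\beta>0$, we compute an upper confidence bound for the shortfall and add it to the upper Wald limit. Coverage is at least $0.95-O(n^{-1/2})$ uniformly over the model. No margin condition, uniqueness of the optimal rule, or consistency of the fitted rule is needed.

We also determine what uniform coverage costs at an individual data distribution. The shortest attainable length has order $n^{-1/2}+\omega_n$, where $\omega_n$ is an explicit modulus of the blip-functions. The efficient Wald interval can be retained if and only if $\sqrt n\,\omega_n\to0$. The lower bound is proved for a single time point, and for multiple time points under a Markov condition. Our interval attains it whenever the blip-functions are fitted accurately enough. For a $p$-dimensional summary, efficiency is retained under margin exponent $\alpha$ when $3\alpha\beta>p$, and at a regular decision boundary when $\beta>\min\{p/3,(p+1)/4\}$. Both thresholds are sharp.

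## 1 Introduction

Consider a sequential multiple assignment randomized trial (SMART), in which covariates are recorded and a binary treatment is randomized at each of several visits. A dynamic treatment chooses each treatment from a summary $V$ of the information then available. The $V$-optimal rule $d_0$ treats when the corresponding blip-function is positive (Murphy, 2003; Robins, 2004). We want a confidence interval for its mean outcome $\psi_0$.

Theorems 4 and 10 of van der Laan (2013) establish asymptotic linearity of a targeted minimum loss-based estimator of $\psi_0$; see also van der Laan and Luedtke (2015). In a SMART their essential condition is
$$\psi_0-\Psi_{d_n}(P_0)=o_P(n^{-1/2}),\tag{1}$$
where $\Psi_{d_n}(P_0)$ is the mean outcome under the fitted rule $d_n$. The same article avoids (1) by changing the target to $\Psi_{d_n}(P_0)$.

Later work extends root-$n$ inference to laws at which the optimal rule is not unique. Luedtke and van der Laan (2016) use an online estimator, Shi et al. (2020) use subagging, and Whitehouse et al. (2026) use softmax smoothing. Chen et al. (2025) study plug-in estimators at a regular decision boundary. Two-sided coverage in these articles still rests on (1), or on margin and rate conditions that play the same role. Lower confidence limits can dispense with such conditions (Luedtke and van der Laan, 2016; Ponomarev and Semenova, 2024), because no rule does better than the optimal one. The difficulty is the upper limit, which says how much a better rule could still gain.

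We require the interval to be *honest* in the sense of Li (1989): coverage must hold uniformly over a model whose blip-functions have Hölder smoothness $\beta$. The value of $\beta$ may be far too small to imply (1). We prove three things.

1. One interval $I_n$ is honest for every choice of learner. Its expected length is at most a constant times $n^{-1/2}+\omega_n(P_0)+E\Gamma_n$. Here $\omega_n(P_0)$ depends only on the true blip-functions, and $\Gamma_n$ is a second order error of the learner. If both are negligible at the root-$n$ scale and the outcome regressions are consistent, $I_n$ is asymptotically the efficient Wald interval (Theorem 4).
2. No honest interval has length of smaller order than $n^{-1/2}+\omega_n(P_0)$, even if it is designed for that particular $P_0$. None is asymptotically a Wald interval unless $\sqrt n\,\omega_n(P_0)\to0$ (Theorem 5, which uses a Markov condition when there are several time points).
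3. The order of $\omega_n$ can be computed in the standard cases, with no logarithmic gap (Theorem 1). This gives the thresholds in the abstract. It also shows that root-$n$ length at a law with ties is incompatible with honesty, for every $\beta$.

For comparison, the usual regret bound of Audibert and Tsybakov (2007) yields (1) from smoothness $\beta$ and margin exponent $\alpha$ when $2\alpha\beta>p$. Our interval protects against all $\beta$-smooth alternatives, with or without a margin. If the learner performs well at the true law, this protection has no first order cost as soon as $3\alpha\beta>p$.

Several ideas are borrowed. Estimating the error of an arbitrary fit by a U-statistic is the basis of the adaptive confidence balls of Juditsky and Lambert-Lacroix (2003) and Robins and van der Vaart (2006). Liu et al. (2020) use related statistics to detect undercoverage of Wald intervals. Bounding interval length by a testing problem follows Low (1997), and benchmarks for individual functions appear in Cai et al. (2013). Random-sign mixtures, and the rate we find at ties, are classical in nonparametric testing (Ingster and Suslina, 2003). The modulus $\omega_n$ resembles the quantities that govern instance-optimal goodness-of-fit testing (Valiant and Valiant, 2017; Balakrishnan and Wasserman, 2019; Blais et al., 2019). The new ingredients are a multiscale bound on the shortfall of a dynamic rule and a mixture that matches this bound at each law.

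### 1.1 Organization of article

Section 2 defines the model and the inference problem. Section 3 introduces the modulus. Section 4 constructs the confidence bound for the shortfall. Section 5 contains the main theorem and its consequences for a SMART. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Formulation of the inference problem: multiple time-point treatment

The data are $n$ independent copies of
$$O=(L(0),A(0),\dots,L(K),A(K),Y)\sim P_0 .$$
Here $Y\in[0,1]$ and $A(k)\in\{0,1,\dagger\}$, where $\dagger$ denotes right-censoring. Bars denote histories, and $P_n$ is the empirical distribution. The intervention mechanism $g_0$ is known, except in Section 5.2. We write $g_{k:l}$ for the product of the conditional probabilities of the observed $A(k),\dots,A(l)$, with empty products equal to 1. The summary $V(k)\in[0,1]^{p_k}$ is a function of $(\bar L(k),\bar A(k-1))$.

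For $x\in\{0,1\}^k$, let $E_x$ denote expectation under the G-computation distribution that sets the first $k$ treatments to $x$. A sequence $x$ of length $k\le K$ is called a *node*, and $y\succ x$ means that the node $y$ properly extends $x$. A rule $d=(d_x)$ assigns treatment $d_x(V(k))\in\{0,1\}$ at node $x$.

For $x$ of length $K+1$, put $q_x=q_x^d=E_x(Y\mid\bar V(K))$. At a node of length $k$, define recursively
$$
\begin{aligned}
q_x&=E_x\{\max(q_{x0},q_{x1})\mid\bar V(k-1)\},\\
q_x^d&=E_x\{q^d_{x0}+d_x(V(k))(q^d_{x1}-q^d_{x0})\mid\bar V(k-1)\}.
\end{aligned}
$$
The mean outcome under $d$ is $\Psi_d(P)=q^d_\emptyset$. The target is $\Psi(P)=q_\emptyset$, with $\psi_0=\Psi(P_0)$. The blip-function at $x$ is $b_x=q_{x1}-q_{x0}$.

For a continuous function $f$ on $[0,1]^p$, let
$$[f]_\beta=\sup_{v,t}|t|^{-\beta}\,|\Delta_t^{\lfloor\beta\rfloor+1}f(v)|,$$
where $\Delta_t^r$ is the $r$-th difference with step $t$, taken within the cube. This Hölder–Zygmund seminorm defines the usual Hölder class for noninteger $\beta$, and a slightly larger class for integer $\beta$. By Whitney's theorem (see Dekel and Leviatan, 2004), on any cube of side $h$ some polynomial of total degree at most $\lfloor\beta\rfloor$ approximates $f$ uniformly within $C[f]_\beta h^\beta$.

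Fix $\beta_0,\dots,\beta_K>0$, $H>0$ and $c_0\in(0,1/4)$. The model $\mathcal M$ consists of the distributions with mechanism $g_0$ that satisfy the following conditions.

- **(M1)** At uncensored histories, each of the treatments 0 and 1 has probability at least $c_0$, and $\mathrm{Var}(Y\mid\bar L(K),\bar A(K))\ge c_0$.
- **(M2)** At each node, $V(k)$ has a density $f_x$ under $E_x$, with $c_0\le f_x\le1/c_0$ on $[0,1]^{p_k}$.
- **(M3)** At each node, $b_x$ is a continuous function of $V(k)$ alone, and $[b_x]_{\beta_k}\le H$.

Dependence on $V(k)$ alone is automatic when each summary includes the preceding one. The optimal rule is $d_{0,x}=I(b_x>0)$. The densities and the outcome regressions need not be smooth.

Let $W_k^d=I(\bar A(k)\text{ follows }d)/g_{0:k}$. For $[0,1]$-valued functions $\bar Q^{(k)}$ of $\bar L(k)$, and $\bar Q^{(K+1)}=Y$, define
$$U(d,\bar Q)=\bar Q^{(0)}+\sum_{k=0}^KW_k^d\,(\bar Q^{(k+1)}-\bar Q^{(k)}).$$
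This equals $W_K^dY+\sum_k(W_{k-1}^d-W_k^d)\bar Q^{(k)}$, with $W_{-1}^d=1$. The last sum has mean zero and does not involve $Y$. Hence, for every $P\in\mathcal M$,
$$PU(d,\bar Q)=\Psi_d(P),\qquad |U(d,\bar Q)|\le C,\qquad \mathrm{Var}_P\,U(d,\bar Q)\ge c_0.\tag{2}$$

A sequence of intervals $I_n$ is **honest** if
$$\liminf_n\inf_{P\in\mathcal M}P^n(\Psi(P)\in I_n)\ge0.95 .$$
Let $z_\eta$ be the standard normal quantile of order $0.975+\eta$. The intervals are **Wald-equivalent at $P_0$** if, for some $\bar Q$, their endpoints are
$$\psi_0+P_nD\pm z_0\sigma/\sqrt n+o_P(n^{-1/2}),\qquad D=U(d_0,\bar Q)-\psi_0,\quad\sigma^2=P_0D^2.$$
When $\bar Q$ consists of the true regressions under $d_0$, the function $D$ is the efficient influence curve of van der Laan (2013). This is then the efficient Wald interval.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $K,(p_k),(\beta_k),H,c_0$. When a node of length $k$ is fixed, we write $p=p_k$ and $\beta=\beta_k$. Unmarked integrals, $L^2$ norms and volumes $|\cdot|$ refer to Lebesgue measure.

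## 3 A local modulus of the blip-function

### 3.1 Definition and basic properties

Let $B$ range over the dyadic cubes of $[0,1]^p$. A cube of level $j\ge0$ has side $2^{-j}$. For such a cube, a function $f$ and $\lambda>0$, define
$$a_B=2^{-j\beta},\qquad\mu_B=na_B^2|B|,\qquad G_B(f,\lambda)=a_B\,\big|\{v\in B:|f(v)|\le\lambda a_B\}\big|.$$
A $\beta$-smooth bump on $B$ can have height of order $a_B$. Then $\mu_B$ is its squared signal-to-noise ratio, and $G_B$ measures the gain it can create by reversing the sign of $f$. Note that $\sum_BG_B<\infty$.

Define $\omega=\omega_n(f,\lambda)$ as the positive solution of
$$\omega=\sum_B\min\Big\{G_B,\ \frac{G_B^2}{\omega\mu_B^2}\Big\},\tag{3}$$
and put $\omega=0$ if all $G_B$ vanish. The solution exists and is unique, since the right side is continuous and nonincreasing in $\omega$. We write
$$\omega_n(f)=\omega_n(f,1),\qquad\omega_n(P_0)=\sum_x\omega_n(b_x).$$
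If $|f|\le1$, the cube of level 0 gives $\omega_n(f)\ge1/n$.

The error of the learner will enter through
$$\Gamma(f,\epsilon)=\int\frac{\epsilon^2}{\epsilon+|f(v)|}\,dv,\qquad\Gamma(f,0)=0.$$

**Lemma 1** *Let $G_B=G_B(f,\lambda)$ and $\omega=\omega_n(f,\lambda)$.*

*(i) For every collection $\mathcal S$ of cubes,*
$$\omega\le\sum_{B\notin\mathcal S}G_B+\Big(\sum_{B\in\mathcal S}G_B^2/\mu_B^2\Big)^{1/2}.$$
*For $\mathcal S^*=\{B:G_B<\omega\mu_B^2\}$, each of the two terms is at most $\omega$.*

*(ii) If $\omega>0$, the numbers $\pi_B=\min\{1,G_B/(\omega\mu_B^2)\}$ satisfy $\sum\pi_BG_B=\omega$ and $\sum\pi_B^2\mu_B^2\le1$. Also, every collection $\mathcal C$ with $\sum_{\mathcal C}\mu_B^2\le1$ has $\sum_{\mathcal C}G_B\le2\omega$.*

*(iii) Let $\|f'-f\|_\infty\le\epsilon$ and $G'_B=G_B(f',\lambda')$. With constants that may also depend on $\lambda$ and $\lambda'$,*
$$\sum_BG_B'\min(1,\epsilon^2/a_B^2)\le C\,\Gamma(f,\epsilon),\tag{4}$$
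$$\omega_n(f',\lambda')\le C\{\omega+\Gamma(f,\epsilon)+1/n\}.\tag{5}$$

**Proof:** Call the two terms in (i) $S_1$ and $S_2$. Equation (3) gives $\omega^2\le S_1\omega+S_2^2$, so $\omega\le S_1+S_2$. For $\mathcal S^*$ the first inequality is an equality, so $S_1,S_2\le\omega$.

In (ii), the first identity is (3), and the second claim follows from $\pi_B^2\mu_B^2\le\pi_BG_B/\omega$. For the last claim, split $\mathcal C$ along $\mathcal S^*$ and apply Cauchy–Schwarz to $\mathcal C\cap\mathcal S^*$.

The left side of (4) is the integral over $v$ of $\sum\min(a,\epsilon^2/a)$, where $a=2^{-j\beta}$ ranges over the levels with $|f'(v)|\le\lambda'a$. This sum is always at most $C\epsilon$. If $|f(v)|>2\epsilon$, only levels with $a\ge|f(v)|/(2\lambda')$ occur, and the sum is at most $C\epsilon^2/|f(v)|$. This proves (4).

For (5), choose an integer $i\ge0$ with $\lambda2^{i\beta}\ge\lambda'+1$. Let $B^+$ be the ancestor of $B$ that lies $i$ levels higher. If $a_B\ge\epsilon$, then $|f'|\le\lambda'a_B$ implies $|f|\le\lambda a_{B^+}$. So the values $G'_B$ of such cubes with a common ancestor sum to at most $G_{B^+}$. Moreover $\mu_B=2^{-i(2\beta+p)}\mu_{B^+}$.

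Apply (i) to $f'$, taking for $\mathcal S$ the cubes with $a_B\ge\epsilon$ that either have level below $i$ or have $B^+\in\mathcal S^*$. Cubes with $a_B<\epsilon$ contribute at most $C\Gamma(f,\epsilon)$, by (4). Other cubes of level below $i$ contribute at most $C/n$. The rest contribute at most $C\omega$. □

Write $B\sim B'$ if the concentric triples $3B$ and $3B'$ intersect.

**Lemma 2** *For any numbers $c_B\ge0$,*
$$\sum_{B\sim B',\ |B'|\le|B|}c_Bc_{B'}\frac{|B'|}{|B|}\le C\sum_Bc_B^2.$$

**Proof:** Among pairs whose levels differ by $i$, each $B$ has at most $C2^{ip}$ partners and each $B'$ has at most $C$. Since $2c_Bc_{B'}\le2^{-ip/2}c_B^2+2^{ip/2}c_{B'}^2$, these pairs contribute at most $C2^{-ip/2}\sum c_B^2$. Sum over $i$. □

### 3.2 Order of the modulus

We say that $f$ has *margin exponent* $\alpha$ if $|\{|f|\le t\}|=O(t^\alpha)$ as $t\downarrow0$.

**Theorem 1** *Let $|f|\le1$ and $a_n^*=n^{-2\beta/(4\beta+p)}$.*

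*(a) We always have $c\,a_n^*\,|\{|f|\le ca_n^*\}|\le\omega_n(f)\le Ca_n^*$. In particular, $\omega_n(f)\asymp a_n^*$ if $|\{f=0\}|>0$.*

*(b) If $f$ has margin exponent $\alpha\in(0,p/\beta]$, then*
$$\omega_n(f)=O\big(n^{-2\beta(1+\alpha)/(4\beta+\alpha\beta+p)}\big).$$
*This order is exact for small positive multiples of $|v|^{p/\alpha}$.*

*(c) Suppose that $f$ is continuously differentiable on $[0,1]^p$, has an interior zero, and has nonzero gradient at each of its zeros. Then*
$$\omega_n(f)\asymp n^{-4\beta/(4\beta+p+\min(\beta,1))}.$$

The rate in (b) is $o(n^{-1/2})$ exactly when $3\alpha\beta>p$. An exponent larger than $p/\beta$ can be lowered to $p/\beta$, so it also gives $o(n^{-1/2})$. The rate in (c) is $o(n^{-1/2})$ exactly when $\beta>\min\{p/3,(p+1)/4\}$.

**Proof:** Constants in (b) and (c) may depend on $f$. Put $E_h=\{|f|\le h^\beta\}$. Summing over the cubes of side $h$,
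$$\sum G_B=h^\beta|E_h|,\qquad\sum\frac{G_B^2}{\mu_B^2}\le n^{-2}h^{-2\beta-2p}\,|E_h|\max_B|B\cap E_h|.$$
For the upper bounds, apply Lemma 1(i) with $\mathcal S$ the cubes of side at least $h$. Under margin exponent $\alpha\in[0,p/\beta]$, geometric summation gives
$$\omega_n(f)\le Ch^{\beta(1+\alpha)}+Cn^{-1}h^{(\alpha\beta-2\beta-p)/2}.$$
Take $h^{4\beta+\alpha\beta+p}\asymp n^{-2}$. The case $\alpha=0$ is (a).

For the lower bounds, apply Lemma 1(ii) to the cubes of side $h$ that meet $E_h$. If there are $M_h$ of them and $M_hn^2h^{4\beta+2p}\le1$, then $\omega_n(f)\ge h^\beta|E_h|/2$. For (a), use $M_h\le h^{-p}$. For the example in (b), $E_h$ is an orthant of a ball whose radius has order $h^{\alpha\beta/p}\ge h$. Thus $|E_h|\asymp h^{\alpha\beta}$ and $M_h\le Ch^{\alpha\beta-p}$.

In (c), put $\rho=\min(\beta,1)$. On any small cube near the zero set, some partial derivative of $f$ stays away from zero. Fubini's theorem therefore gives
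$$|B\cap\{|f|\le t\}|\le Ch^{p-1}\min(t,h).$$
Together with the interior zero, this yields $|\{|f|\le t\}|\asymp t$. The upper bound becomes $Ch^{2\beta}+Cn^{-1}h^{-(p+\rho)/2}$. The cubes meeting $E_h$ lie in $\{|f|\le Ch^\rho\}$, so $M_h\le Ch^{\rho-p}$. Both bounds follow by taking $h^{4\beta+p+\rho}$ to be a sufficiently small multiple of $n^{-2}$. □

## 4 Data adaptive confidence bound for the second order remainder

### 4.1 The fitted rule

Set aside a training sample of size $m\le n/2$, with $m=o(n)$. The other $N=n-m$ observations form the validation sample. Any learner may be applied to the training sample, to produce regressions $\bar Q_n$ and continuous estimates $\hat b_x$ with
$$|\hat b_x|\le1,\qquad[\hat b_x]_\beta\le H.$$
An estimate outside this compact set can be replaced by a nearest point in supremum norm, which at most doubles its error. Put
$$d_{n,x}=I(\hat b_x>0),\qquad\epsilon_n=\max_x\|\hat b_x-b_x\|_\infty,\qquad\Gamma_n=\sum_x\Gamma(b_x,\epsilon_n).$$
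The procedure will not use $\epsilon_n$. Throughout this section we condition on the training sample.

Define
$$r_x=|b_x|\,I(d_{n,x}\ne d_{0,x}),\qquad e_x(v)=E_x\big(q^{d_n}_{x1}-q^{d_n}_{x0}\mid V(k)=v\big)-b_x(v).$$
Subtracting the two recursions of Section 2 and using backward induction gives
$$0\le q_x-q_x^{d_n}\le\sum_{y\succeq x}E_y(r_y\mid\bar V(k-1)).$$
Also $r_y\le|\hat b_y-b_y|$. By (M2), it follows that
$$
\begin{gathered}
0\le\psi_0-\Psi_{d_n}(P_0)\le C\sum_x\int r_x,\qquad\int|e_x|\le C\sum_{y\succ x}\int r_y,\\
\|e_x\|_\infty\le C\max_{y\succ x}\|\hat b_y-b_y\|_\infty .
\end{gathered}\tag{6}
$$

The observable residual at node $x$ is
$$Z_x=\frac{I(\bar A(k-1)=x)}{g_{0:k-1}}\{\tilde Y_x-\hat b_x(V(k))\},$$
where
$$\tilde Y_x=\frac{I(A(k)=1)-I(A(k)=0)}{g_{k:K}}\;I\big(A(k+1),\dots,A(K)\text{ follow }d_n\big)\,Y.$$
Put $\nu_x=(b_x-\hat b_x+e_x)f_x$. For every bounded $\phi$, inverse probability weighting gives
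$$P_0\{Z_x\phi(V(k))\}=\int\phi\,\nu_x,\qquad P_0\{Z_x^2\phi(V(k))^2\}\le C\int\phi^2.\tag{7}$$

### 4.2 A bound in terms of quadratic functionals

Let $\Pi_B$ be the orthogonal projection in $L^2$ onto the polynomials of degree at most $\lfloor\beta\rfloor$ on $B$, extended by zero. Define $\theta_{x,B}=\|\Pi_B\nu_x\|_2^2/|B|$.

**Theorem 2** *There are constants $\Lambda\ge2$ and $C_1$ such that, for every $P_0\in\mathcal M$ and every fit,*
$$\psi_0-\Psi_{d_n}(P_0)\le C_1\sum_x\sum_BG_B(\hat b_x,\Lambda)\min(1,\theta_{x,B}/a_B^2).$$

**Proof:** Fix a node and drop its subscript. Let $\bar e_B=|B|^{-1}\int_B|e|$. By Whitney's theorem, some polynomial $\varphi$ of degree at most $\lfloor\beta\rfloor$ is within $Ca_B$ of $b-\hat b$ on $B$. Then
$$c_0\int_B\varphi^2\le\int_B\varphi\nu+\int_B\varphi\,(\varphi-b+\hat b-e)f\le C|B|\,\big(\theta_B^{1/2}+a_B+\bar e_B\big)\sup_B|\varphi| .$$
Norms on polynomials of fixed degree are equivalent, so $\int_B\varphi^2\ge c|B|\sup_B\varphi^2$. Consequently, for a constant $C_0\ge1$,
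$$\sup_B|b-\hat b|\le C_0\big(a_B+\theta_B^{1/2}+\bar e_B\big).\tag{8}$$

Take $\Lambda=3C_0\max_k2^{\beta_k}$. Consider a point $v$ at which the fitted and optimal treatments differ. There $0<|b-\hat b|=|b|+|\hat b|\le2$, so some cube $B\ni v$ satisfies
$$2^{-\beta}\Lambda a_B<|b-\hat b|(v)\le\Lambda a_B.$$
Both $r(v)$ and $|\hat b(v)|$ are at most $\Lambda a_B$. By (8), either $\theta_B\ge a_B^2$ or $\bar e_B\ge a_B$. Hence, for all $v$,
$$r(v)\le\Lambda\sum_{B\ni v}a_B\,I(|\hat b(v)|\le\Lambda a_B)\,I(\theta_B\ge a_B^2)+\Lambda\sup_{B\ni v}a_B\,I(\bar e_B\ge a_B).$$

Among the cubes with $\bar e_B\ge a_B$, consider those that are maximal under inclusion. They are disjoint. The supremum equals $a_B$ on each of them and vanishes elsewhere, so its integral is $\sum a_B|B|\le\int|e|$. With (6), we obtain
$$\int r_x\le\Lambda\sum_BG_B(\hat b_x,\Lambda)\min(1,\theta_{x,B}/a_B^2)+C\sum_{y\succ x}\int r_y.$$
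Backward induction over the nodes and the first part of (6) complete the proof. □

### 4.3 Estimation of the bound

We bound the minimum in Theorem 2 by $\theta_{x,B}/a_B^2$ on cubes where this can be estimated well, and by 1 elsewhere. Put
$$\hat\omega_x=\omega_n(\hat b_x,\Lambda),\qquad\hat\omega=\sum_x\hat\omega_x,\qquad\eta=\min\{0.01,(\sqrt n\,\hat\omega)^{1/2}\},\qquad t=C_2\hat\omega/\eta,$$
where the constant $C_2\ge1$ is fixed in the proof below.

At node $x$, write $\hat G_B=G_B(\hat b_x,\Lambda)$ and $\mathcal S_x=\{B:\hat G_B<\hat\omega_x\mu_B^2\}$. For $j\ge0$, define
$$\tau_{x,j}=\sum_{\mathrm{level}(B)\ge j}\hat G_B,\qquad\mathcal T_{x,j}=\sum_{B\in\mathcal S_x,\ \mathrm{level}(B)<j}\frac{\hat G_B}{a_B^2|B|}\,\Pi_B.$$
Let $J_x$ be the first $j$ with $\tau_{x,j}\le t$. All these quantities depend only on the training sample.

Identify the operator $\mathcal T_{x,j}$ with its kernel. On the validation sample, compute
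$$\hat F_{x,j}=\frac1{N(N-1)}\sum_{i\ne i'}Z_{x,i}Z_{x,i'}\,\mathcal T_{x,j}(V_i(k),V_{i'}(k)),$$
$$R_n=2C_1\sum_x\ \min_{0\le j\le J_x}\big\{t+\tau_{x,j}+(\hat F_{x,j})_+\big\}.$$

**Theorem 3** *Let $n\ge4$ and $\Omega_n=\omega_n(P_0)+\Gamma_n$. The constant $C_2$ can be chosen so that, for every $P_0\in\mathcal M$ and conditionally on the training sample,*
$$\Pr\{\psi_0-\Psi_{d_n}(P_0)>R_n\}\le\eta,\qquad\hat\omega\le C\Omega_n,\qquad ER_n\le C\big(\Omega_n+n^{-1/4}\Omega_n^{1/2}\big).$$

**Proof:** Fix a node. By (7), the mean of $\hat F_j$ is
$$F_j=\langle\nu,\mathcal T_j\nu\rangle=\sum_{B\in\mathcal S_x,\ \mathrm{level}(B)<j}\hat G_B\,\theta_B/a_B^2.$$
By Lemma 1(i), the contribution of this node to the double sum in Theorem 2 is at most $\hat\omega_x+\tau_j+F_j$, for every $j$.

We first bound the variance of $\hat F_j$. For disjoint cubes, $\mathrm{tr}(\Pi_B\Pi_{B'})=0$. For $B'\subset B$ this trace is at most $C|B'|/|B|$, because orthonormal polynomials on $B$ are bounded by $C|B|^{-1/2}$. The coefficient of $\Pi_B$ in $\mathcal T_j$ is $n\hat G_B/\mu_B$. Lemma 2 and Lemma 1(i) therefore bound the Hilbert–Schmidt norm:
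$$\|\mathcal T_j\|_{HS}\le Cn\hat\omega_x .$$
Since $\mathcal T_j$ is positive semidefinite, $\|\mathcal T_j\nu\|_2^2\le\|\mathcal T_j\|_{HS}F_j$. The variance formula for U-statistics and (7) now give
$$\mathrm{Var}\,\hat F_j\le C\Big(\frac{\|\mathcal T_j\nu\|_2^2}n+\frac{\|\mathcal T_j\|_{HS}^2}{n^2}\Big)\le C\hat\omega_x(F_j+\hat\omega_x).\tag{9}$$

As $t\ge\hat\omega_x$, Chebyshev's inequality yields
$$\Pr(F_j>2\hat F_j+t+\tau_j)\le\frac{4\,\mathrm{Var}\,\hat F_j}{(F_j+t+\tau_j)^2}\le\frac{C\hat\omega_x}{t+\tau_j}.$$
The sum of $\hat G_B$ over level $j$ is $2^{-j\beta}|\{|\hat b_x|\le\Lambda2^{-j\beta}\}|$, so $\tau_{j+1}\le2^{-\beta}\tau_j$. Because $\tau_j>t$ for $j<J_x$, we have $\sum_{j\le J_x}(t+\tau_j)^{-1}\le C/t$.

The probability of a failure at any node and any $j\le J_x$ is thus at most $C\hat\omega/t$. Choose $C_2$ at least as large as this $C$, so that the probability is at most $\eta$. When there is no failure,
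$$\hat\omega_x+\tau_j+F_j\le2(t+\tau_j+\hat F_j)\qquad\text{for all }x\text{ and }j\le J_x .$$
This proves the first assertion. The second follows from (5) and $\omega_n(P_0)\ge1/n$.

For the third, let $j$ be the smaller of $J_x$ and the first level with $2^{-j\beta}<\epsilon_n$. By (6), $\theta_B\le C\epsilon_n^2$. Inequality (4) then gives $F_j\le C\Gamma_n$ and $\tau_j\le t+C\Gamma_n$. By (9), $E(\hat F_j)_+\le C(F_j+\hat\omega_x)$. Finally, $t\le C(\hat\omega+n^{-1/4}\hat\omega^{1/2})$. □

## 5 Honest and efficient statistical inference for the mean outcome under the V-optimal rule

Let $\psi_n$ and $\sigma_n^2$ be the sample mean and variance of $U_n=U(d_n,\bar Q_n)$ on the validation sample. The proposed interval is
$$I_n=\Big[\psi_n-z_0\frac{\sigma_n}{\sqrt N},\ \ \psi_n+z_\eta\frac{\sigma_n}{\sqrt N}+R_n\Big].$$

**Theorem 4** *For every learner, the following statements hold.*

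*(a) Coverage is uniform:*
$$\inf_{P\in\mathcal M}P^n(\Psi(P)\in I_n)\ge0.95-Cn^{-1/2}.$$

*(b) For every $P_0\in\mathcal M$,*
$$E|I_n|\le C\{n^{-1/2}+\omega_n(P_0)+E\Gamma_n\}.$$

*(c) Suppose that $\omega_n(P_0)+\Gamma_n=o_P(n^{-1/2})$, and that $P_0\{U_n-U(d_0,\bar Q)\}^2\to0$ in probability for some $\bar Q$. Then $\psi_n-\psi_0=P_nD+o_P(n^{-1/2})$, and $I_n$ is Wald-equivalent at $P_0$.*

**Proof:** Condition on the training sample. Bentkus and Götze (1996) show that the Student statistic of $N$ independent copies of a centered variable $X$ has a distribution function uniformly within $CE|X|^3/\{(EX^2)^{3/2}\sqrt N\}$ of the standard normal one. By (2), therefore,
$$\psi_n-z_0\sigma_n/\sqrt N\le\Psi_{d_n}(P_0)\le\psi_n+z_\eta\sigma_n/\sqrt N$$
fails with probability at most $0.05-\eta+Cn^{-1/2}$. By (6) and Theorem 3, the inequality $0\le\psi_0-\Psi_{d_n}(P_0)\le R_n$ fails with probability at most $\eta$. This proves (a).

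Part (b) follows from Theorem 3, because $\sigma_n$ and $z_\eta$ are bounded and $2n^{-1/4}\Omega_n^{1/2}\le n^{-1/2}+\Omega_n$.

Under the conditions of (c), Theorem 3 gives $\eta\to0$ in probability and $R_n=o_P(n^{-1/2})$, and hence also (1). By Chebyshev's inequality, $\psi_n-\Psi_{d_n}(P_0)$ equals the validation average of $D$ up to $o_P(n^{-1/2})$. That average equals $P_nD+o_P(n^{-1/2})$, since $m=o(n)$. Finally, $\sigma_n\to\sigma$ and $z_\eta\to z_0$ in probability. □

### 5.1 Length of the interval in a SMART

A learner can be tuned to a working smoothness $s_k$ larger than $\beta_k$. By Theorem 4(a), a wrong guess does not affect coverage.

**Corollary 1** *Given $s_0,\dots,s_K$, there is a learner for which $\Gamma_n=o_P(n^{-1/2}+\omega_n(P_0))$ at every $P_0\in\mathcal M$ that has $[b_x]_{s_k}<\infty$ at all nodes and satisfies one of the following:*

*(i) all blip-functions have margin exponent $\alpha$, and $2\min(\alpha,1)s_k>p_k$ for all $k$;*

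*(ii) $s_k/p_k>1/2+4\max_l\beta_l/p_l$ for all $k$, with no margin condition.*

*At these laws, $|I_n|=O_P(n^{-1/2}+\omega_n(P_0))$. In case (i), if $3\alpha\beta_k>p_k$ for all $k$ and $U_n$ converges as in Theorem 4(c), then $I_n$ is Wald-equivalent.*

**Proof:** Take $m\asymp n/\log n$, and work backwards in time with a separate part of the training sample for each $k$. At node $x$, regress $\tilde Y_x$ on $V(k)$ by least squares with weights $I(\bar A(k-1)=x)/g_{0:k-1}$. Use piecewise polynomials of degree $\lfloor s_k\rfloor$ on cubes of side $h\asymp(\log m/m)^{1/(2s_k+p_k)}$.

The population fit is the $L^2(f_x)$ projection of $b_x+e_x$. By (M2) this projection is bounded in supremum norm, so the population fit is within $O(h^{s_k}+\|e_x\|_\infty)$ of $b_x$. Apply Bernstein's inequality to the entries of the normal equations, with a union bound over cubes. This bounds the sampling error by $O_P(\{\log m/(mh^{p_k})\}^{1/2})$. After the replacement described in Section 4.1, induction and (6) give
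$$\epsilon_n=O_P\Big(\max_k(\log m/m)^{s_k/(2s_k+p_k)}\Big).$$

For (i), use the identity
$$\Gamma(b,\epsilon)=\epsilon^2\int_0^\infty|\{|b|\le u\}|\,(\epsilon+u)^{-2}\,du.$$
It is $O(\epsilon^{1+\alpha})$ for $\alpha<1$, $O(\epsilon^2\log(1/\epsilon))$ for $\alpha=1$, and $O(\epsilon^2)$ for $\alpha>1$. Hence $\Gamma_n=o_P(n^{-1/2})$.

For (ii), the stated inequality gives $\epsilon_n^2=o_P(a_n^*n^{-1/2})$ at every node, and so $\epsilon_n=o_P(a_n^*)$. Split the integral defining $\Gamma$ at $|b_x|=ca_n^*$ and use Theorem 1(a):
$$\Gamma(b_x,\epsilon_n)\le C(\epsilon_n/a_n^*)\,\omega_n(b_x)+C\epsilon_n^2/a_n^*.$$
The remaining claims follow from Theorems 1, 3 and 4. □

Consider the setting of Section 12.1 of van der Laan (2013), with univariate scores and continuously differentiable blip-functions, and suppose that the margin exponent is 1. For any $\beta\in(1/3,1]$, our interval is then asymptotically the usual Wald interval. It also covers uniformly over the model of smoothness $\beta$, which includes laws with ties and arbitrary near-ties.

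### 5.2 Estimated intervention mechanism

Let $\mathcal M'$ be a set of laws satisfying (M1)–(M3) with $g_0$ unknown. Suppose that the training sample provides an estimate $g_n$ obeying the positivity bound in (M1). Assume that, uniformly over $\mathcal M'$ and for a known sequence $\gamma_n$,
$$\Pr(\|g_n-g_0\|_\infty>\gamma_n)\to0,\qquad P_0U_n-\Psi_{d_n}(P_0)=o_P(n^{-1/2}),$$
where $U_n$ now uses $g_n$. The second condition concerns the usual double robust remainder for a given rule.

Use $g_n$ throughout the construction. Stop the range of $j$ in $R_n$ no later than the first level with $2^{-j\beta}<\gamma_n$.

**Corollary 2** *With suitably enlarged constants, this interval is honest over $\mathcal M'$. With $\epsilon_n$ replaced by $\max(\epsilon_n,\gamma_n)$, its length is $O_P(n^{-1/2}+\omega_n(P_0)+\Gamma_n)$ and Theorem 4(c) remains valid.*

**Proof:** On the event $\|g_n-g_0\|_\infty\le\gamma_n$, the residual $Z_x$ changes by at most $C\gamma_nI(\bar A(k-1)=x)$. Hence the density $\nu_x$ in (7) changes by at most $C\gamma_n$ in supremum norm. Inequality (8) persists, with a larger $C_0$, on cubes with $a_B\ge\gamma_n$.

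The proof of Theorem 2 then applies with the minimum replaced by 1 on all other cubes. Those cubes are included in $\tau_{x,j}$ for every permitted $j$. The proof of Theorem 3 is unchanged, now with $\theta_B\le C\max(\epsilon_n,\gamma_n)^2$. In Theorem 4, $U_n$ remains bounded with variance bounded away from zero, and its bias changes coverage by $o(1)$. □

## 6 Lower bound for honest inference at a given data distribution

We use two conditions on $P_0\in\mathcal M$.

- **(L1)** The law is interior: $[b_x]_{\beta_k}<H$ at every node, and the conditional variance in (M1) has essential infimum larger than $c_0$.
- **(L2)** Each node $x$ of length $k\ge1$ is reached under $d_0$ with positive probability. Under $E_x$, the law of $V(k)$ given $\bar V(k-1)$ has a continuous, strictly positive density $f_x(v'\mid V(k-1))$, with $\sup_{v'}[f_x(v'\mid\cdot)]_{\beta_{k-1}}<\infty$.

Condition (L2) is vacuous for a single time point. For several time points it describes, for example, a biomarker that evolves as a Markov chain with smooth transitions.

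**Theorem 5** *Let $P_0$ satisfy (L1) and (L2). There is $c>0$, depending on $P_0$, such that every honest sequence of intervals $I_n'$ satisfies*
$$\liminf_nP_0^n\big(|I_n'|\ge c\{n^{-1/2}+\omega_n(P_0)\}\big)\ge0.85.$$
*If $I_n'$ is also Wald-equivalent at $P_0$, then $\sqrt n\,\omega_n(P_0)\to0$. Without (L2), both statements hold with $\omega_n(b_\emptyset)$ in place of $\omega_n(P_0)$.*

**Proof:** Constants may depend on $P_0$. It suffices to argue along subsequences on which $\sqrt n\,\omega_n(P_0)\to\ell\in[0,\infty]$ and one fixed node $x$ maximizes $\omega_n(b_x)$. Write $b=b_x$. For the last statement of the theorem, take $x=\emptyset$ and replace $\omega_n(P_0)$ by $\omega_n(b_\emptyset)$ throughout; (L2) is then not used. Define the bounded score
$$S=I(\text{uncensored})\,\frac{Y-E(Y\mid\bar L(K),\bar A(K))}{\mathrm{Var}(Y\mid\bar L(K),\bar A(K))}.$$

*Step 1: the parametric term.* The law with density $1+\kappa S/\sqrt n$ relative to $P_0$ has the same blip-functions and has target $\psi_0+\kappa/\sqrt n$. It belongs to $\mathcal M$ for large $n$. For small $\kappa$, its $n$-fold product is within $0.05$ of $P_0^n$ in total variation. Under $P_0^n$, an honest interval therefore contains both targets with probability at least $0.85-o(1)$. This proves the length bound when $\ell\le1$. From now on assume $\ell>0$.

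*Step 2: choice of cubes.* Fix a small $\kappa\in(0,1)$, to be specified below. Let $G_B=G_B(b,\kappa/2)$, and take $\pi_B$ from Lemma 1(ii). By (5) with $\epsilon=0$, we have $\sum\pi_BG_B\ge c\,\omega_n(P_0)$ for large $n$.

Write $\mu_j$ for the value of $\mu_B$ at level $j$. By Cauchy–Schwarz,
$$\Big(\sum_{\mu_B>1}\pi_BG_B\Big)^2\le\sum_{\mu_B>1}\frac{G_B^2}{\mu_B^2}\le\frac1n\sum_{j:\,\mu_j>1}\frac{|\{|b|\le2^{-j\beta}\}|}{\mu_j}.$$
The weights $1/\mu_j$ in the last sum have bounded total, and each fixed one tends to zero. So the right side is $O(1/n)$, and it is $o(1/n)$ if $|\{b=0\}|=0$. If $|\{b=0\}|>0$, Theorem 1(a) gives $\ell=\infty$. In both cases the right side is $o(\omega_n(P_0)^2)$.

We can therefore keep finitely many cubes, all with $\mu_B\le1$, such that
$$\sum\pi_BG_B\ge c\,\omega_n(P_0),\qquad\sum\pi_B^2\mu_B^2\le1.\tag{10}$$
All sums below are over these cubes.

*Step 3: the alternatives.* Let $\chi_B$ be rescaled translates of one smooth function, with $I_B\le\chi_B\le I_{3B}$. Let the $\zeta_B$ be independent, equal to $\pm1$ with probability $\pi_B/2$ each, and zero otherwise. Put
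$$\xi=\kappa\sum_B\zeta_Ba_B\chi_B,\qquad\frac{dP_\xi}{dP_0}=1+\xi(V(k))\,S_x,\qquad S_x=I(\bar A(k)=x1)\,S.$$
Uniformly in $\zeta$, we have $\|\xi\|_\infty\le Cn^{-\beta/(2\beta+p)}$. With $r=\lfloor\beta\rfloor+1$, we also have
$$|\Delta_u^r\xi|\le C\kappa\sum_j2^{-j\beta}\min\{1,(2^j|u|)^r\}\le C\kappa|u|^\beta.$$

The law $P_\xi$ adds $\xi(V(k))$ to the outcome regression on $\bar A(k)=x1$. Its blip-function at $x$ is $b+\xi$. The only other blip-functions that change are those at ancestors of $x$.

By (L2), $q_x$ changes by
$$\int\{(b+\xi)_+-b_+\}(v')\,f_x(v'\mid V(k-1))\,dv'.$$
This function of $V(k-1)$ has supremum norm and $\beta_{k-1}$-seminorm $O(\|\xi\|_\infty)$. At the parent node, the blip-function changes by plus or minus this function. The maximum in the recursion then changes by a function of $V(k-1)$ bounded by $\|\xi\|_\infty$, so the same argument applies to each earlier ancestor. By (L1), all $P_\xi$ belong to $\mathcal M$ when $\kappa$ is small and $n$ is large.

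*Step 4: the mixture is close to $P_0^n$.* Constants in this step do not depend on $\kappa$. Let $\bar P=E_\zeta P_\xi^n$, let $\zeta'$ be an independent copy of $\zeta$, and define
$$M_{BB'}=n\kappa^2a_Ba_{B'}P_0(S_x^2\chi_B\chi_{B'})\le Cn\kappa^2a_Ba_{B'}\int\chi_B\chi_{B'}.$$
Then
$$1+\chi^2(\bar P,P_0^n)=E(1+\zeta^\top M\zeta'/n)^n\le E\exp(\zeta^\top M\zeta').$$

If $B_0$ is a largest retained cube, then $\sum a_B\chi_B\le Ca_{B_0}$. So the row sums of the nonnegative symmetric matrix $M$ are at most $C\kappa^2\mu_{B_0}\le C\kappa^2$. The same bound holds for its operator norm and for each $|(M\zeta)_B|$. Since $\cosh y-1\le y^2$ for $|y|\le1$, integrating over $\zeta'$ gives, for small $\kappa$,
$$1+\chi^2(\bar P,P_0^n)\le Ee^{T^2},\qquad T^2=\sum_B\pi_B(M\zeta)_B^2.$$

For $|B'|\le|B|$ we have $M_{BB'}^2\le C\kappa^4\mu_B\mu_{B'}\,I(B\sim B')\,|B'|/|B|$. Lemma 2 and (10) thus give
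$$ET^2=\sum_{B,B'}\pi_B\pi_{B'}M_{BB'}^2\le C\kappa^4.$$
Moreover, $T$ is a convex function of $\zeta$ with Lipschitz constant at most $C\kappa^2$. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $2u$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Hence
$$\Pr\{T>C\kappa^2(1+u)\}\le e^{-u^2/2}.$$
We can now fix $\kappa$ so that $\chi^2(\bar P,P_0^n)\le0.01$ for all large $n$. Then $\bar P$ is contiguous to $P_0^n$ and within $0.05$ of it in total variation.

*Step 5: the target increases.* Let $w$ be the indicator that $d_0$ selects the treatments $x$; it is a function of $\bar V(k-1)$. Compare $d_0$ with the rule that differs from it only by using $I(b+\xi>0)$ at $x$. This gives
$$
\begin{aligned}
\Psi_{d_0}(P_\xi)-\psi_0&=X_1:=E_x(w\,d_{0,x}\,\xi),\\
\Psi(P_\xi)-\Psi_{d_0}(P_\xi)&\ge X_2:=E_x\big[w\{(b+\xi)_+-d_{0,x}\cdot(b+\xi)\}\big].
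\end{aligned}
$$
Resampling $\zeta_B$ changes it with probability at most $2\pi_B$, and changes each $X_i$ by at most $Ca_B|B|$. The Efron–Stein inequality and (10) give
$$\mathrm{Var}\,X_i\le\frac Cn\sum_B\pi_B\mu_B|B|\le\frac Cn\Big(\sum_B|B|^2\Big)^{1/2}\le\frac{C|B_0|^{1/2}}n=o(1/n).$$

By symmetry, $EX_1=0$. Conditions (M2) and (L2) give $E_x\{w\,\phi(V(k))\}\ge c\int\phi$ for $\phi\ge0$. Using symmetry again,
$$EX_2\ge c\int E(|\xi(v)|-|b(v)|)_+\,dv.$$

Fix $v$, and consider the cubes with $v\in B$, $\zeta_B\ne0$ and $|b(v)|\le\kappa a_B/2$. Let $a$ be the largest of their values $a_B$, or zero if there are none. Changing the sign of the corresponding $\zeta_B$ changes $\xi(v)$ by $2\kappa a$. Given all the $|\zeta_B|$, we therefore have $|\xi(v)|\ge\kappa a$ with probability at least $1/2$. Also, $a$ is at least $1-2^{-\beta}$ times the sum of $a_B$ over these cubes. Thus
$$E(|\xi(v)|-|b(v)|)_+\ge\frac\kappa4\,Ea\ge c\sum_{B\ni v}\pi_Ba_B\,I(|b(v)|\le\kappa a_B/2).$$
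Integrating and using (10), we get $EX_2\ge c\,\omega_n(P_0)$.

Since $\ell>0$, both standard deviations are $o(\omega_n(P_0))$. Consequently, with probability tending to 1 over $\zeta$,
$$\Psi(P_\xi)-\psi_0\ge c\,\omega_n(P_0),\qquad\Psi(P_\xi)-\Psi_{d_0}(P_\xi)\ge c\,\omega_n(P_0).\tag{11}$$
The constant $c$ does not depend on $\ell$.

*Step 6: conclusions.* By honesty and (11), $I_n'$ contains a point at least as large as $\psi_0+c\,\omega_n(P_0)$ with $\bar P$-probability at least $0.95-o(1)$. By Step 4, this event has $P_0^n$-probability at least $0.90-o(1)$. The interval also contains $\psi_0$ with $P_0^n$-probability at least $0.95-o(1)$. This proves the length bound for $\ell>1$.

Finally, suppose that $I_n'$ is Wald-equivalent and $\ell>0$. By contiguity, the expansion of its endpoints also holds under $\bar P$. By (2), $P_\xi D=\Psi_{d_0}(P_\xi)-\psi_0$. The function $D$ is bounded, and its variance under $P_\xi$ tends to $\sigma^2$ uniformly in $\zeta$. The Berry–Esseen theorem shows that the coverage, averaged over $\zeta$, is
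$$E_\zeta\,\Upsilon\Big(\frac{\sqrt n\,\{\Psi(P_\xi)-\Psi_{d_0}(P_\xi)\}}\sigma\Big)+o(1),\qquad\Upsilon(y)=\Pr\{|\mathcal N(0,1)-y|\le z_0\}.$$
Here $\Upsilon(0)=0.95$, and $\Upsilon$ is strictly decreasing on $[0,\infty)$. By (11), the average coverage has limit superior below $0.95$, which contradicts honesty. Hence $\ell=0$ along every such subsequence. □

**Corollary 3** *At every $P_0$ satisfying (L1) and (L2), the smallest order of length of an honest interval is $n^{-1/2}+\omega_n(P_0)$. An honest interval equivalent to the efficient Wald interval at $P_0$ exists if and only if $\sqrt n\,\omega_n(P_0)\to0$.*

**Proof:** Theorem 5 gives necessity. For sufficiency, apply Theorem 4 to the learner that always returns the blip-functions and regressions of $P_0$. The resulting interval is honest over all of $\mathcal M$ and has $\Gamma_n=0$ at $P_0$. □

The learner in this proof only identifies the benchmark. Corollary 1 gives a single data adaptive interval that attains this order of length simultaneously at all the laws described there.

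## 7 Concluding remarks

We replaced the assumption (1) by a bound computed from the data. The resulting interval is honest at every positive smoothness level. Under the conditions of Theorem 5, the modulus $\omega_n$ gives the cost of honesty at each law up to a constant factor. It also decides exactly when the efficient Wald interval can be kept. The thresholds of Theorem 1 are therefore sharp, and Wald-equivalence fails at equality.

Three limitations remain. First, we have not shown that the learner term $\Gamma_n$ is optimal. For $\alpha<1$ it reproduces the familiar condition $\epsilon_n^{1+\alpha}=o_P(n^{-1/2})$. It costs a logarithm at $\alpha=1$, and for $\alpha>1$ it still requires $\epsilon_n=o_P(n^{-1/4})$. Second, Theorem 4 covers nested summaries at any fixed number of time points, but for such summaries our lower bound concerns only the first decision. Third, the interval uses the model bounds $H$ and $c_0$, and we have not optimized the constants $\Lambda$, $C_1$ and $C_2$. Sharper values would be needed at moderate sample sizes.
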